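\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Exact Noise Threshold of Sparse Same-Cluster Tests\\ under Semi-Random Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Del Pia, Ma and Tzamos \cite{DMT} introduced clustering with a semi-random oracle, in
which each same-cluster query is answered by an adversary with probability $p$. They
observed that disagreement counting, the standard way to compare two points through many
helper points, fails once $p\ge 1-1/\sqrt2$. We ask how much noise can be tolerated if
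each helper may be compared with $d$ earlier points instead of two.

For two clusters the threshold is exactly $p_d=1-2^{-(d-1)/d}$. Below it, a fixed test
that counts answer patterns has arbitrarily small error. At or above it, one adversary
turns the answers of every such test, of any size or depth, into independent fair coins.
For $k$ clusters and fixed $p$, the least sufficient $d$ is
$\ln k/\ln\frac{1-p}{p}+O(1)$. We also give an exact criterion for an adversary that sees
all corruptions in advance. With two clusters it raises the least $d$ from
$\Theta((1-2p)^{-1})$ to $\Theta((1-2p)^{-2})$. Finally, we determine, up to logarithmic
factors, on which query graphs two points can be compared at all.
\end{abstract}

\section{Introduction}

In clustering with noisy queries \cite{MS}, a set of points is divided into unknown
clusters, and we may ask an unreliable oracle whether two points belong together. The
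model describes tasks such as crowdsourced entity resolution. Repeating a question
returns the same answer, so a reliable comparison of two points has to involve other
points.

In the \emph{fully-random} model every answer is wrong independently with probability
$p$. Del Pia, Ma and Tzamos \cite{DMT} proposed the following more demanding model.
Throughout, $0<p<1/2$, $q=1-p$ and $\delta=1-2p$.

\begin{definition}[Semi-random oracle \cite{DMT}]\label{def:oracle}
Every point $x$ has a hidden label $\sigma_x\in[k]$. The correct answer to a query $(x,y)$
is $+1$ if $\sigma_x=\sigma_y$ and $-1$ otherwise. Each new query is corrupted with
probability $p$, independently of the labels and of the past. If it is not corrupted, the
answer $\Or(x,y)$ is correct. Otherwise it is chosen by an adversary who knows the labels
and the queries and answers so far.
\end{definition}

The simplest way to compare two \emph{targets} $u,v$ is disagreement counting: query both
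against many \emph{helpers} $z$ and count how often $\Or(z,u)\neq\Or(z,v)$. Under
fully-random noise this works for every $p<1/2$. Example~1 of \cite{DMT} shows that, with
two clusters, a semi-random adversary defeats it when $p\ge1-1/\sqrt2$. The robust
algorithms of \cite{DMT} instead query all pairs in a large sample.

Is $1-1/\sqrt2$ a property of one statistic, or of every test that spends two queries per
helper? What can be done with three queries per helper, or with $d$? To make this
precise, we let helpers be compared with other helpers, to any depth.

\begin{definition}[Sparse test]\label{def:sparse}
A \emph{test} makes finitely many queries, possibly adaptively and at random, and decides
whether $\sigma_u=\sigma_v$. Each query is submitted as an ordered pair $(z,y)$. We say
that it is \emph{charged} to $z$ and that $y$ is a \emph{partner} of $z$. The test is
\emph{$d$-sparse} if, whatever the answers, no query is charged to a target, at most $d$
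are charged to each helper, and the arcs $z\to y$ form no directed cycle. It is
\emph{fixed} if its sequence of queries is determined in advance.
\end{definition}

For example, a test is $d$-sparse if helpers arrive one at a time after $u$ and $v$, and
each is compared with at most $d$ earlier points. Disagreement counting is $2$-sparse.

We take the labels of the helpers to be independent and uniform in $[k]$. The
\emph{error} of a test is its largest probability of a wrong decision, over the labels of
the targets and over adversaries. We say that $d$ \emph{suffices} if, given enough
helpers, there are $d$-sparse tests of arbitrarily small error. We say that $d$ is
\emph{useless} if for every $d$-sparse test some adversary makes the law of the answers
independent of the labels of the targets. The error is then at least $1/2$.

\subsection{Prior work on counting tests}

Table~\ref{tab} compares earlier results with ours. Counting common neighbors or
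disagreements underlies the efficient algorithms of \cite{MS,LMT} for fully-random noise.
It is shown in \cite{DMT} that disagreement counting still works for $k=2$ when the error
rates are uneven but set in advance, and that it can fail when either condition is
dropped. Those counterexamples concern that one test. The algorithms of \cite{DMT} for the
general model query all pairs in a sample of at least order $k\log n/\delta^2$ points when
the $k$ clusters are balanced. So do the algorithms of \cite{PZ,XH,ZC}, which aim to
minimize the total number of queries. We know of no earlier lower bound that applies to
all sparse tests, and of no robust test with $d=o(k)$ or $d=o(1/\delta^2)$.

\begin{table}[H]\centering\small
\begin{tabular}{|l|l|l|l|}\hline
\textbf{Model}&\textbf{Queries per point}&\textbf{Reference}&\textbf{Remark}\\\hline
Fully-random&$2$&\cite{MS,LMT}&Counting\\\hline
Semi-random&$O(k\log n/\delta^2)$&\cite{DMT}&Finds whole clusters\\
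&$\lfloor\ln2/\ln(1+\delta)\rfloor+1$&Theorem~\ref{th:two}&Exact, $k=2$\\
&$\ln k/\ln(q/p)+O_p(1)$&Theorem~\ref{th:k}&Tight, all $k$\\\hline
Batch adversary&$\Theta(1/\delta^2)$&Theorem~\ref{th:batch}&Fixed tests, $k=2$\\\hline
\end{tabular}
\caption{Queries that must be charged to a point, under three kinds of noise.}\label{tab}
\end{table}

\subsection{Our contributions}

\paragraph{The exact threshold for two clusters}
The constant $1-1/\sqrt2$ is the first term of a sequence of sharp thresholds.

\begin{theorem}\label{th:two}
Let $k=2$, $d\ge2$ and $p_d=1-2^{-(d-1)/d}$.
\begin{enumerate}
\item[(i)] If $p<p_d$, then for every $\varepsilon\in(0,1/2)$ there is a fixed $d$-sparse
test with $O_{d,p}(\log(1/\varepsilon))$ queries that, for every labeling and every
adversary, errs with probability at most $\varepsilon$.
\item[(ii)] If $p\ge p_d$, then there is an adversary under which the answers received by
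every $d$-sparse test are independent uniform signs, whatever the labels of the targets.
\end{enumerate}
\end{theorem}

Thus $p_2\approx0.293$, $p_3\approx0.370$ and $p_4\approx0.405$. Equivalently, $d$
suffices exactly when $(1+\delta)^d>2$, so about $(\ln 2)/\delta$ queries per helper are
needed. This is far below the order $1/\delta^2$ that a majority vote needs to classify a
single point, even against partners with known labels.

\paragraph{Many clusters}
The dependence on $k$ is only logarithmic.

\begin{theorem}\label{th:k}
Let $k,d\ge2$. If $(q/p)^d\le k$, then $d$ is useless. If $(2q)^d>k$ or
$\delta(q/p)^{d-1}>k-1$, then $d$ suffices, with fixed tests. Hence the least sufficient
value $d^*\ge2$ satisfies
\[
\frac{\ln k}{\ln(q/p)}<d^*\le
\min\Big\{1+\frac{\ln k}{\ln(2q)},\ 2+\frac{\ln(k/\delta)}{\ln(q/p)}\Big\}.
\]
\end{theorem}

These bounds agree up to an additive constant when $p$ is fixed, and up to an absolute
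constant factor for all $k$ and $p$.

\paragraph{The value of foresight}
A \emph{batch adversary} sees the labels, all queries of a fixed test, and which of them
are corrupted, before it gives any answer. This is the usual monotone adversary on a given
graph \cite{FK,GRSY}. It is quadratically more powerful here than the adversary of
Definition~\ref{def:oracle}.

Let $\mu$ be the law of a random subset of a finite set that contains each element
independently with probability $q$. Two families of sets are \emph{cross-intersecting} if
every member of one meets every member of the other. Define
\[
M_d(p)=\max\ \big[\mu(\cA_1)\mu(\cA_2)+\mu(\cB_1)\mu(\cB_2)\big],
\]
where $\cA_i,\cB_i$ are cross-intersecting families of subsets of $[r_i]$, and
$r_1,r_2\ge1$ satisfy $r_1+r_2\le d$.

\begin{theorem}\label{th:batch}
Let $k=2$ and $d\ge 2$, and consider fixed tests against a batch adversary. If $M_d(p)>1$,
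then $d$ suffices. Otherwise $d$ is useless. The least sufficient $d$ lies between
$pq/(2\delta^2)$ and $5/\delta^2+4$. For both $d=2$ and $d=3$ the threshold is
$p=1-1/\sqrt2$.
\end{theorem}

At $p=1/3$, for instance, a fixed $3$-sparse test can be as reliable as we like against
the adversary of \cite{DMT}, yet learns nothing against a batch adversary.

\paragraph{Few helpers and arbitrary query graphs}
When $d$ has order $1/\delta$, our tests use exponentially many helpers in $1/\delta$.
This cannot be avoided. The same argument identifies the graphs on which two points can be
compared.

\begin{theorem}\label{th:graph}
Let $k=2$.
\begin{enumerate}
\item[(i)] If $\delta\le1/3$, every $d$-sparse test that charges queries to at most $n$
helpers has error at least $\frac12-2n\exp(-1/(18d\delta^2))$.
\item[(ii)] Suppose that only the edges of a connected graph $G$ on $n\ge3$ points may be
queried, with no other restriction on the test. Let $\kappa$ be the largest edge
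connectivity of a subgraph of $G$ containing $u$ and $v$. If
$\kappa\delta^2\le1/(144\ln n)$, every test has error at least $\frac12-o_n(1)$. If
$\kappa\delta^2\ge12\ln n$, some test has error at most $2/n^2$.
\end{enumerate}
\end{theorem}

The last sentence follows from a standard cut-counting argument (compare \cite{CSG} and
the no-negative-cut statistic of \cite{DMT}). The new part is the converse. Under
fully-random noise, many short paths from $u$ to $v$ are enough, even if $\kappa=2$. Under
semi-random noise, $u$ and $v$ must lie in a common highly connected subgraph.

We do not determine the exact threshold for $k\ge3$. Also, the lower bounds of
Theorems~\ref{th:two} and~\ref{th:k} use the fact that each query is charged when it is
made. They do not cover adaptive algorithms whose queries can be charged sparsely only in
hindsight.

\subsection{Technical overview}

A helper that is compared with $d$ points receives only correct answers with probability
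at least $q^d$, whatever the adversary does. With two clusters there are $2^{d-1}$ answer
patterns up to sign. If $q^d>2^{1-d}$, the true pattern is more frequent than average. The
adversary can promote many false patterns as well, so we cannot read off the true one. We
can, however, be confident that the \emph{rarest} pattern is false.

\paragraph{Our approach}
We rule out one pattern on every $d$-subset of a set of $N$ helpers, called anchors. By
the Sauer--Shelah lemma, at most $N^d$ of the $2^N$ labelings of the anchors survive. Only
then do we compare the anchors with $u$ and $v$. The list is short and was fixed before
these queries, so they locate each target in it almost exactly.

For the lower bound we build a noise process for one helper whose answers, once the
helper's own label is averaged out, say nothing about its partners. The construction works
precisely when $q^d\le2^{1-d}$. Since the charges are acyclic, the helpers can then be
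averaged out one after another.

\subsection{Further related work}

Both halves of our test adapt known ideas. Passing from one excluded pattern per tuple to
a polynomial list is familiar from the theory of approximable sets \cite{BKS}; see also
\cite{CF}. Choosing from the list is empirical risk minimization under Massart noise
\cite{MN}. The errors in Definition~\ref{def:oracle} form a one-sided version of a
Santha--Vazirani source \cite{SV}.

Apart from \cite{DMT}, the closest lower bound is that of Moitra, Perry and Wein
\cite{MPW}. They show that a monotone adversary acting on vertices of degree two moves the
recovery threshold in block models and on trees, and they leave the semi-random threshold
of those models open. For random noise on general graphs, Abbe and Boix \cite{AB} bound
the information between two vertices by a percolation probability. Adversaries with
different amounts of foresight have been compared in statistics \cite{BV} and in property
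testing \cite{KLR}.

\section{Preliminaries and Notation}

When $k=2$ we write labels as $\pm1$, so the correct answer to $(x,y)$ is
$\sigma_x\sigma_y$. We write $\dist$ for Hamming distance and $y_S$ for the restriction of
a vector $y$ to $S$. The \emph{transcript} of a test is its sequence of queries and
answers.

Under Definition~\ref{def:oracle}, each new answer is correct with probability at least
$q$, conditionally on the labels and the past. Conversely, an adversary can implement any
rule with this property: to err with probability $p'\le p$, it lies on a corrupted query
with probability $p'/p$. We call such rules \emph{legal}.

We use two standard facts. The Sauer--Shelah lemma \cite{Sa,Sh} states that if
$L\subseteq\{\pm1\}^N$ omits a pattern on every set of $d$ coordinates, then
$|L|\le\sum_{i<d}\binom Ni$. This is at most $N^d$ for $N\ge2$. The Hoeffding--Azuma
inequality states that if $Y_1,\dots,Y_m$ are adapted, take values in an interval of
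length $\ell$, and satisfy $\E[Y_i\mid\text{past}]\ge c_i$ for constants $c_i$, then for
$t>0$
\begin{equation}\label{eq:az}
\Pr\Big(\sum_iY_i\le\sum_ic_i-t\Big)\le\exp\Big(-\frac{2t^2}{m\ell^2}\Big).
\end{equation}

An answering rule is \emph{local} if the law of the answer to the $j$th query charged to
$z$ depends only on $\sigma_z$, the labels of the first $j$ partners of $z$, and the
earlier answers charged to $z$. For such a rule, let $P(x\mid a;b)$ be the probability of
the answer string $x\in\{\pm1\}^j$ when the helper has label $a$ and its partners have
labels $b\in[k]^j$. The next lemma is proved in Appendix~\ref{ap:cancel}.

\begin{lemma}\label{lm:cancel}
Suppose that a local rule, legal or not, satisfies
$\frac1k\sum_{a}P(x\mid a;b)=\nu(x)$ for all strings $x$ of length at most $d$ and all
$b$, where $\nu$ does not depend on $b$. Fix the coins of a $d$-sparse test. Then,
whatever the labels of the targets, each transcript consistent with the test has
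probability $\prod_z\nu(x^z)$, where $x^z$ is the string of answers charged to $z$. This
remains true if a helper may use the same partner repeatedly, receiving a new answer each
time.
\end{lemma}

\section{The exact threshold for two clusters}\label{sec:two}

\subsection{Counting patterns}

We state the test for general $k$, since Section~\ref{sec:k} uses it too. It is fixed and
$d$-sparse: the helpers of the first phase are charged $d$ queries each, and the anchors
two each.

\begin{algorithm}[H]
\caption{\textsc{PatternTest}$(u,v)$ (Compare $u$ and $v$ by excluding rare patterns)}
\label{alg:pattern}
\begin{algorithmic}
\State Let $W$ be a set of $N$ helpers, the anchors
\For{every $S\subseteq W$ with $|S|=d$} \Comment{First phase}
\State Take $m$ new helpers $z$ in turn, and record the pattern $(\Or(z,w))_{w\in S}$ of each
\State Exclude on $S$ a least frequent pattern in $\{\pm1\}^S$
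\State (If $k=2$, count $x$ and $-x$ as one pattern and exclude both)
\EndFor
\State Let $L=\{y\in\{\pm1\}^W: y_S\text{ is not excluded on any }S\}$
\For{$t\in\{u,v\}$} \Comment{Second phase}
\State Query $(w,t)$ for all $w\in W$, and let $\hat y^t\in L$ maximize $\sum_w\Or(w,t)y_w$
\EndFor
\State \Return ``Same'' if $L\ne\emptyset$ and $\dist(\hat y^u,\hat y^v)<N/(2k)$, else
``Different''
\end{algorithmic}
\end{algorithm}

For a target $t$, let $y^t\in\{\pm1\}^W$ be the vector of correct answers to the queries
$(w,t)$. The second phase succeeds as long as the first has kept $y^u$ and $y^v$.

\begin{lemma}\label{lm:list}
Condition on the labels and on the first phase. Suppose that $y^u,y^v\in L$, and that
either $\sigma_u=\sigma_v$ or $\dist(y^u,y^v)\ge N/k$. Then Algorithm~\ref{alg:pattern}
errs with probability at most $2N^d\exp(-\delta^2N/(8k))$.
\end{lemma}

The list $L$ can be built in time $N^{O(d)}$ by adding one anchor at a time, because the
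Sauer--Shelah bound applies to every partial list.

\subsection{A matching adversary}

Define a function $h$ on strings of signs, and weights $\lambda$, by
\begin{equation}\label{eq:h}
h(\emptyset)=0,\qquad h(x,s)=h(x)+s\,\delta\,(1+|h(x)|),\qquad
\lambda(x)=2^{-|x|}(1+h(x)),
\end{equation}
where $s=\pm1$ and $|x|$ is the length of $x$.

\begin{lemma}\label{lm:h}
If $(1+\delta)^d\le2$, there is a random string in $\{\pm1\}^d$ that begins with $x$ with
probability $\lambda(x)$, for every $x$ of length at most $d$. Each of its entries is $+1$
with probability at least $q$ given the earlier entries. Moreover $h(-x)=-h(x)$.
\end{lemma}

The adversary draws such a string independently for each helper $z$. It answers the $j$th
query charged to $z$ correctly if and only if the $j$th entry is $+1$. Since $h$ is odd,
multiplying the string by the uniform sign $\sigma_z$ makes it exactly uniform, and
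Lemma~\ref{lm:cancel} applies. Appendix~\ref{ap:two} proves both lemmas and
Theorem~\ref{th:two}.

\section{More than two clusters}\label{sec:k}

Algorithm~\ref{alg:pattern} works when $(2q)^d>k$. For large $k$ the next test does
better. If a helper answers $+1$ to $d-1$ points of one cluster, it probably belongs to
that cluster, and its last query can be used to probe another point.

\begin{algorithm}[H]
\caption{\textsc{ProbeTest}$(u,v)$ (Compare $u$ and $v$ through all-positive helpers)}
\label{alg:probe}
\begin{algorithmic}
\State Let $r=d-1$, and let $T$ consist of $u$, $v$ and $N$ helpers
\For{every $A\subseteq T$ with $|A|=r$ and every $b\in T\setminus A$}
\State Take $m$ new helpers $z$ in turn; query $(z,a)$ for all $a\in A$, and then $(z,b)$
\State Let $Z(A,b)$ be the sum of $\Or(z,b)$ over those $z$ whose answers on $A$ are all $+1$
\EndFor
\State Let $C(A)=A\cup\{b\in T\setminus A:Z(A,b)>0\}$
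\State Call $C\subseteq T$ \emph{stable} if $|C|>k(r-1)$ and $C(A)=C$ for all $r$-subsets $A$ of $C$
\State \Return ``Same'' if some stable set contains $u$ and $v$, else ``Different''
\end{algorithmic}
\end{algorithm}

For the lower bound, the adversary keeps a posterior distribution for the label of each
helper. It withholds just enough false positives to make every answer $+1$ with
probability exactly $p$. The answers then look like fully-random noise on a set of
singleton clusters. This can be sustained as long as no label has posterior probability
above $p/q$. Theorem~\ref{th:k} is proved in Appendix~\ref{ap:k}.

\section{The batch adversary}\label{sec:batch}

Lemma~\ref{lm:list} fails against a batch adversary, who can shape the list to suit the
corruptions of the second phase. We exploit this by building two labelings, one for each
hypothesis, that explain the same answers. When we reach a helper, its partners fall into
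two blocks, according to whether the labelings agree on them. We can continue if, in one
of the blocks, no query is uncorrupted in both explanations.

\begin{lemma}\label{lm:couple}
Suppose that $M_d(p)\le1$, and let $A,B$ be disjoint sets with $|A|+|B|\le d$. There are
random sets $Q,Q'\subseteq A\cup B$, each with law $\mu$, such that $Q\cap Q'$ is always
disjoint from $A$ or disjoint from $B$.
\end{lemma}

When $M_d(p)>1$, the extremal families themselves give a test. The size of the threshold
comes from the following estimate.

\begin{lemma}\label{lm:cross}
If $r\le pq/(2\delta^2)$, then cross-intersecting families $\cA,\cB$ of subsets of $[r]$
satisfy $\mu(\cA)^2+\mu(\cB)^2\le1$.
\end{lemma}

Appendix~\ref{ap:batch} proves these lemmas and Theorem~\ref{th:batch}.

\section{Few helpers and arbitrary query graphs}\label{sec:graph}

For $d$ much larger than $1/\delta$, the recursion \eqref{eq:h} leaves $[-1,1]$. While $d$
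is much smaller than $1/\delta^2$, it does so only on very rare strings. Stopping it early
gives an adversary who succeeds unless some helper draws such a string, and this proves
Theorem~\ref{th:graph}(i). For part (ii) we contract the highly connected pieces of $G$,
as in the strong-component decomposition of Bencz\'ur and Karger \cite{BK}. Apart from a
few edges, what remains can be charged so as to be $4\kappa$-sparse. The details are in
Appendix~\ref{ap:graph}.

\begin{thebibliography}{GRSY14}\small
\bibitem[AB18]{AB} E.~Abbe and E.~Boix. An information-percolation bound for spin
synchronization on general graphs. arXiv:1806.03227.
\bibitem[BK96]{BK} A.~Bencz\'ur and D.~Karger. Approximating $s$--$t$ minimum cuts in
$\tilde O(n^2)$ time. STOC, 1996.
\bibitem[BKS95]{BKS} R.~Beigel, M.~Kummer and F.~Stephan. Approximable sets.
\emph{Information and Computation} 120, 1995.
\bibitem[BV24]{BV} G.~Blanc and G.~Valiant. Adaptive and oblivious statistical adversaries
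are equivalent. arXiv:2410.13548.
\bibitem[CF18]{CF} H.~Chase and J.~Freitag. Model theory and combinatorics of banned
sequences. arXiv:1801.07640.
\bibitem[CSG15]{CSG} Y.~Chen, C.~Suh and A.~Goldsmith. Information recovery from pairwise
measurements. arXiv:1504.01369.
\bibitem[DMT22]{DMT} A.~Del Pia, M.~Ma and C.~Tzamos. Clustering with queries under
semi-random noise. arXiv:2206.04583.
\bibitem[FK01]{FK} U.~Feige and J.~Kilian. Heuristics for semirandom graph problems.
\emph{J. Comput. Syst. Sci.} 63, 2001.
\bibitem[GRSY14]{GRSY} A.~Globerson, T.~Roughgarden, D.~Sontag and C.~Yildirim. Tight
error bounds for structured prediction. arXiv:1409.5834.
\bibitem[KLR24]{KLR} E.~Kelman, E.~Linder and S.~Raskhodnikova. Online versus offline
adversaries in property testing. arXiv:2411.18617.
\bibitem[KS96]{KS} D.~Karger and C.~Stein. A new approach to the minimum cut problem.
\emph{J. ACM} 43, 1996.
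\bibitem[LMT20]{LMT} K.~G.~Larsen, M.~Mitzenmacher and C.~Tsourakakis. Clustering with a
faulty oracle. WWW, 2020.
\bibitem[MN06]{MN} P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning.
\emph{Ann. Statist.} 34, 2006.
\bibitem[MPW16]{MPW} A.~Moitra, W.~Perry and A.~Wein. How robust are reconstruction
thresholds for community detection? STOC, 2016.
\bibitem[MS17]{MS} A.~Mazumdar and B.~Saha. Clustering with noisy queries. NIPS, 2017.
\bibitem[PZ21]{PZ} P.~Peng and J.~Zhang. Towards a query-optimal and time-efficient
algorithm for clustering with a faulty oracle. COLT, 2021.
\bibitem[Sau72]{Sa} N.~Sauer. On the density of families of sets. \emph{J. Combin. Theory
Ser. A} 13, 1972.
\bibitem[She72]{Sh} S.~Shelah. A combinatorial problem; stability and order for models and
theories in infinitary languages. \emph{Pacific J. Math.} 41, 1972.
\bibitem[Str65]{St} V.~Strassen. The existence of probability measures with given
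marginals. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem[SV86]{SV} M.~Santha and U.~Vazirani. Generating quasi-random sequences from
semi-random sources. \emph{J. Comput. Syst. Sci.} 33, 1986.
\bibitem[XH22]{XH} J.~Xia and Z.~Huang. Optimal clustering with noisy queries via
multi-armed bandit. ICML, 2022.
\bibitem[ZC23]{ZC} M.~Zurek and Y.~Chen. Gap-free clustering: sensitivity and robustness
of SDP. arXiv:2308.15642.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lm:cancel}}\label{ap:cancel}

Fix a transcript consistent with the test. It determines the set $H$ of charged helpers,
the partners of each $z\in H$, and the strings $x^z$. By locality, its probability given
all labels is
\[
\prod_{z\in H}P\big(x^z\mid\sigma_z;\,b^z(\sigma)\big),
\]
where $b^z(\sigma)$ lists the labels of the partners of $z$. The arcs of the transcript
are acyclic, so some $z\in H$ is not a partner of any member of $H$. Its label occurs only
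in its own factor. Averaging over $\sigma_z$ replaces that factor by $\nu(x^z)$, which
involves no labels. Remove $z$ from $H$ and repeat. No target is in $H$, so only labels of
helpers are averaged, and the result is $\prod_z\nu(x^z)$. We did not assume that the
partners of a helper are distinct. \qed

\section{Missing proofs in Section~\ref{sec:two}}\label{ap:two}

\subsection{Proof of Lemma~\ref{lm:list}}

The list omits a pattern on every $d$-subset of $W$, so $|L|\le N^d$. Fix a target $t$ and
a vector $y\in L$ that differs from $y^t$ on a set $D$ with $|D|\ge N/(4k)$. If $y$ scores
at least as high as $y^t$, then $\sum_{w\in D}\Or(w,t)y^t_w\le0$. The set $D$ is
determined before the second phase, and each term is a sign with conditional mean at least
$\delta$. By \eqref{eq:az}, this event has probability at most
$e^{-\delta^2|D|/2}\le e^{-\delta^2N/(8k)}$.

Take a union bound over $t$ and $y$. Outside an event of the stated probability,
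$\dist(\hat y^t,y^t)<N/(4k)$ for both targets. If $\sigma_u=\sigma_v$, then $y^u=y^v$ and
$\dist(\hat y^u,\hat y^v)<N/(2k)$. Otherwise
$\dist(\hat y^u,\hat y^v)>N/k-N/(2k)=N/(2k)$. \qed

\subsection{Proof of Lemma~\ref{lm:h}}

Induction on $|x|$ gives $h(-x)=-h(x)$ and $1+|h(x)|\le(1+\delta)^{|x|}$. Hence $|h|\le1$
and $\lambda\ge0$ on strings of length at most $d$. Also $\lambda(\emptyset)=1$ and
$\lambda(x,+1)+\lambda(x,-1)=\lambda(x)$, so the $\lambda(x)$ are the prefix probabilities
of a random string. When $\lambda(x)>0$,
\begin{equation}\label{eq:legal}
\frac{\lambda(x,+1)}{\lambda(x)}=\frac12+\frac\delta2\cdot\frac{1+|h(x)|}{1+h(x)}
\ge\frac{1+\delta}2=q.
\end{equation}
\qed

\subsection{Proof of Theorem~\ref{th:two}}

The conditions $p<p_d$, $q^d>2^{1-d}$ and $(1+\delta)^d>2$ are equivalent.

(i) Fix any labeling and put $\gamma=q^d-2^{1-d}>0$. Consider one set $S$ in
Algorithm~\ref{alg:pattern}. Given the past, each of its $m$ helpers receives $d$ correct
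answers with probability at least $q^d$, and then its pattern is $\pm\sigma_S$. There are
$2^{d-1}$ patterns up to sign, so the excluded one occurs at most $2^{1-d}m$ times. By
\eqref{eq:az}, the pattern $\pm\sigma_S$ is excluded with probability at most
$e^{-2\gamma^2m}$.

If this happens for no $S$, then $L$ contains $y^u=\sigma_u\sigma_W$ and
$y^v=\sigma_v\sigma_W$. These vectors are at distance $N$ when $\sigma_u\ne\sigma_v$. By
Lemma~\ref{lm:list}, the test errs with probability at most
\[
N^de^{-2\gamma^2m}+2N^de^{-\delta^2N/16}.
\]
This is at most $1/4$ for some $N=O(d\delta^{-2}\log(d/\delta))$ and
$m=O(d\gamma^{-2}\log N)$. The bound holds conditionally on any earlier history. So we may
repeat the test $O(\log(1/\varepsilon))$ times on disjoint sets of helpers and take the
majority. By \eqref{eq:az}, the error probability becomes at most $\varepsilon$.

(ii) The rule described after Lemma~\ref{lm:h} is local, and it is legal by
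\eqref{eq:legal}. Let $bx$ denote the coordinatewise product. A helper with label $a$ and
partner labels $b$ receives the answers $x\in\{\pm1\}^j$ exactly when its string begins
with $a\cdot bx$. Since $h$ is odd,
\begin{equation}\label{eq:odd}
P(x\mid a;b)=\lambda(a\cdot bx)=2^{-j}\big(1+a\,h(bx)\big).
\end{equation}
The average over $a=\pm1$ is $2^{-j}$. By Lemma~\ref{lm:cancel}, every consistent
transcript with $\ell$ answers has probability $2^{-\ell}$. \qed

\section{Missing proofs in Section~\ref{sec:k}}\label{ap:k}

We prove the three assertions of Theorem~\ref{th:k} in turn.

\subsection{If $(q/p)^d\le k$, then $d$ is useless}

For each helper $z$ the adversary keeps a probability vector $\pi$ on $[k]$, initially
uniform. On a query $(z,y)$ with $\sigma_y=i$, it answers $+1$ with probability
$f(\sigma_z)$, where
\[
f(i)=q,\qquad f(a)=\frac{p-q\pi_i}{1-\pi_i}\quad(a\ne i).
\]
If $\pi_i\le p/q$, then $0\le f(a)\le p$ for $a\neq i$, so this step is legal. Also
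$\sum_a\pi_af(a)=p$. The adversary then replaces $\pi_a$ by $\pi_af(a)/p$ if the answer
was $+1$, and by $\pi_a(1-f(a))/q$ if it was $-1$.

Let $\pi_{\max}$ be the largest entry before such a step. After the answer $+1$, no entry
has grown by a factor above $q/p$. After the answer $-1$, entry $i$ has lost
$\pi_i(1-p/q)$ and no other entry has decreased. So every entry is then at most
$\pi_{\max}(2-p/q)\le\pi_{\max}q/p$. By induction, before each of the first $d$ queries
charged to $z$, all entries are at most $(q/p)^{d-1}/k\le p/q$. The rule is therefore
legal throughout, and it is local.

Let $\nu(x)$ be the probability of $x$ under independent signs that equal $+1$ with
probability $p$. Induction on $|x|$ gives $\frac1kP(x\mid a;b)=\nu(x)\pi_a$, where $\pi$
is the vector after the answers $x$. Sum over $a$ and apply Lemma~\ref{lm:cancel}. \qed

\subsection{If $(2q)^d>k$, then $d$ suffices}

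The case $k=2$ is Theorem~\ref{th:two}(i), so let $k\ge3$ and run
Algorithm~\ref{alg:pattern}. Choose $\eta>0$ with $\gamma=(1/k-\eta)q^d-2^{-d}>0$. By
\eqref{eq:az}, the labels have the following two properties except with probability
$2N^de^{-2\eta^2m}+e^{-2N/k^2}$. First, for every $S$ and every target $t$, at least
$(1/k-\eta)m$ of the helpers used for $S$ have label $\sigma_t$. Second, if
$\sigma_u\ne\sigma_v$, at least $N/k$ anchors have one of these two labels, so that
$\dist(y^u,y^v)\ge N/k$.

Condition on such labels. A helper with label $\sigma_t$ shows the pattern $y^t_S$ with
conditional probability at least $q^d$. The excluded pattern occurs at most $2^{-d}m$
times. By \eqref{eq:az}, it equals $y^t_S$ with probability at most $e^{-2\gamma^2m}$.
Thus $y^u,y^v\in L$ except with probability $2N^de^{-2\gamma^2m}$, and
Lemma~\ref{lm:list} applies. All the error terms become arbitrarily small if we take $N$
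large and then $m$ large. \qed

\subsection{If $\delta(q/p)^{d-1}>k-1$, then $d$ suffices}

Run Algorithm~\ref{alg:probe}. By hypothesis there is an $\eta>0$ with
\[
\gamma=(1/k-\eta)\,\delta q^r-(1-1/k+\eta)\,p^r>0.
\]
Take $N$ large and then $m$ large. With probability arbitrarily close to one, more than
$k(r-1)$ points of $T$ have label $\sigma_u$, and in each group of $m$ helpers every label
occurs at least $(1/k-\eta)m$ times. Condition on such labels.

Suppose that all points of $A$ have label $i$, and let $b\in T\setminus A$. Put $s=+1$ if
$\sigma_b=i$ and $s=-1$ otherwise. Let $Y_z\in\{0,\pm1\}$ be the contribution of helper
$z$ to $Z(A,b)$. If $\sigma_z=i$, its answers on $A$ are all $+1$ with probability at
least $q^r$, and given this, $s\Or(z,b)$ has mean at least $\delta$. Hence
$\E[sY_z\mid\text{past}]\ge\delta q^r$. If $\sigma_z\ne i$, its answers on $A$ are all
$+1$ with probability at most $p^r$, so $\E[sY_z\mid\text{past}]\ge-p^r$. These lower
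bounds sum to at least $\gamma m$. By \eqref{eq:az}, $sZ(A,b)>0$ except with probability
$e^{-\gamma^2m/2}$.

By a union bound, except with probability $(N+2)^de^{-\gamma^2m/2}$, every $r$-subset $A$
of $T$ with a single label $i$ satisfies $C(A)=\{x\in T:\sigma_x=i\}$. In that case
$\{x\in T:\sigma_x=\sigma_u\}$ is stable. Conversely, a stable set has more than $k(r-1)$
points, so it contains $r$ points with a common label. It therefore equals the set of all
points of $T$ with that label. So the output is correct. \qed

\medskip
The bounds on $d^*$ follow by solving the three conditions for $d$. For the remark after
Theorem~\ref{th:k}, note that $\ln(q/p)\le3\ln(2q)$ if $\delta\le1/2$, and
$\ln(k/\delta)\le2\ln k$ otherwise.

\section{Missing proofs in Section~\ref{sec:batch}}\label{ap:batch}

\subsection{Proof of Lemma~\ref{lm:couple}}

If $A$ or $B$ is empty, any coupling works. Otherwise we use the finite case of Strassen's
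theorem \cite{St}, which is a weighted form of Hall's theorem: two copies of $\mu$ can be
coupled so as to lie in a relation $R$ if and only if
$\mu(\mathcal U)+\mu(\mathcal V)\le1$ whenever $\mathcal U\times\mathcal V$ is disjoint
from $R$.

Let $R$ consist of the pairs whose intersection misses $A$ or misses $B$, and take such
$\mathcal U,\mathcal V$. Let $\cA_1,\cA_2$ be the families of traces of $\mathcal U$ on
$A$ and on $B$, and let $\cB_1,\cB_2$ be those of $\mathcal V$. Then $\cA_i$ and $\cB_i$
are cross-intersecting for $i=1,2$. Since $\mu$ is a product measure,
\[
\mu(\mathcal U)+\mu(\mathcal V)\le\mu(\cA_1)\mu(\cA_2)+\mu(\cB_1)\mu(\cB_2)\le M_d(p)\le1.
\]
\qed

\subsection{Proof of Lemma~\ref{lm:cross}}

Put $\alpha=\mu(\cA)$ and $\beta=\mu(\cB)$, and assume $\alpha\ge\beta$. The claim is
clear if $\alpha\le1/\sqrt2$, so assume $\alpha>1/\sqrt2$. Let $\bar\mu$ be the law of the
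complement of a $\mu$-random set. The complement of a member of $\cB$ is not in $\cA$, so
\begin{equation}\label{eq:comp}
\mu(\cB)\le1-\bar\mu(\cA).
\end{equation}
We have
\[
\E_\mu\big[(\bar\mu/\mu)^2\big]=\Big(\frac{p^2}q+\frac{q^2}p\Big)^r
=\Big(1+\frac{\delta^2}{pq}\Big)^r\le e^{1/2}<1+\alpha.
\]
Cauchy--Schwarz on the complement of $\cA$ now gives $\beta^2\le(1+\alpha)(1-\alpha)$.
\qed

\subsection{Proof of Theorem~\ref{th:batch}}

\paragraph{The case $M_d(p)\le1$.}
Take a fixed $d$-sparse test. We construct signs $\xi_x$ and two sets of queries $Q,Q'$.
Put $\xi_u=+1$ and $\xi_v=-1$, and process the helpers so that each comes after its
partners. For a helper $z$, let $A$ and $B$ be the sets of queries $(z,y)$ with $\xi_y=+1$
and $\xi_y=-1$ respectively. Draw the restrictions of $Q,Q'$ to $A\cup B$ from
Lemma~\ref{lm:couple}, with fresh randomness. If $Q\cap Q'$ misses $B$, put $\xi_z=+1$.
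Otherwise it misses $A$, and we put $\xi_z=-1$. In both cases $\xi_z=\xi_y$ for every
query $(z,y)\in Q\cap Q'$. Each new restriction of $Q$ has law $\mu$ given all earlier
choices, so $Q$ has law $\mu$. The same holds for $Q'$.

Let $\sigma_u=\sigma_v=+1$, and give the helpers uniform labels, independent of each other
and of $(Q,Q',\xi)$. Put $\sigma'_x=\sigma_x\xi_x$. Then $\sigma'_u\ne\sigma'_v$, and the
helpers' labels under $\sigma'$ are also uniform and independent of $Q'$. Define answers
\[
X(z,y)=\sigma_z\sigma_y\ \text{ if }(z,y)\in Q,\qquad
X(z,y)=\sigma'_z\sigma'_y\ \text{ otherwise}.
\]
They are correct for $\sigma$ on $Q$. They are correct for $\sigma'$ on $Q'$, because the
two formulas agree on $Q\cap Q'$.

If the targets have equal labels, the adversary treats the labels and the set of
uncorrupted queries as $(\sigma,Q)$ and draws $X$ from its conditional law. If they have
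different labels, it treats them as $(\sigma',Q')$ and does the same. (If $u$ has label
$-1$, it first negates all labels, which changes no correct answer.) Uncorrupted queries
are always answered correctly, and the answers have the law of $X$ in every case.

\paragraph{The case $M_d(p)>1$.}
Take families attaining $M_d(p)$. We may assume that they are closed under taking
supersets. Put $\alpha=\mu(\cA_1)\mu(\cA_2)$, $\beta=\mu(\cB_1)\mu(\cB_2)$ and
$\gamma=(\alpha+\beta-1)/3$. Take a set $W$ of $N\ge4d/\delta$ anchors and query each
against both targets. For every pair $(A,B)$ of disjoint subsets of $W$ of sizes
$r_1,r_2$, query a group of $m$ new helpers against $A\cup B$. Identify $A$ and $B$ with
$[r_1]$ and $[r_2]$.

Call a helper $z$ of this group \emph{$\cA$-good} for $y\in\{\pm1\}^W$ if, for some sign
$s$,
\[
\{w\in A:\Or(z,w)=sy_w\}\in\cA_1\quad\text{and}\quad\{w\in B:\Or(z,w)=sy_w\}\in\cA_2.
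\]
Define $\cB$-good in the same way. \emph{Accept} $y$ if in every group at least
$(\alpha-\gamma)m$ helpers are $\cA$-good and at least $(\beta-\gamma)m$ are $\cB$-good.
A helper is $\cA$-good for $\sigma_W$ whenever its uncorrupted queries to $A$ and to $B$
form members of $\cA_1$ and $\cA_2$, and likewise for $\cB$. By \eqref{eq:az}, $\sigma_W$
is accepted except with probability $2N^de^{-2\gamma^2m}$.

Suppose that $\sigma_W$ and $y$ are both accepted, and that they agree on at least $d$
anchors and differ on at least $d$. Choose $A$ among the former and $B$ among the latter.
As $\alpha+\beta-2\gamma>1$, some helper of this group is $\cA$-good for $\sigma_W$, with
a sign $s$, and $\cB$-good for $y$, with a sign $s'$. Cross-intersection on $A$ gives
$s=s'$, and on $B$ it gives $s=-s'$, a contradiction. So every accepted $y$ is at distance
less than $d$ from $c\,\sigma_W$ for some sign $c$.

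The test picks an accepted $y$ and says ``Same'' if the sums $\sum_w\Or(w,u)y_w$ and
$\sum_w\Or(w,v)y_w$ have the same sign. Except with probability $2e^{-\delta^2N/8}$, for
both targets $t$ the uncorrupted queries $(w,t)$ outnumber the corrupted ones by more than
$\delta N/2\ge2d$. Then $\sum_w\Or(w,t)y_w$ has sign $c\,\sigma_t$, and the test is
correct. Take $N$ large and then $m$ large.

\paragraph{Estimates of $M_d(p)$.}
If $d\le pq/(2\delta^2)$, Lemma~\ref{lm:cross} and Cauchy--Schwarz give $M_d(p)\le1$. In
the other direction, let $r$ be the least odd integer with $r\ge5/(2\delta^2)$. Let all
four families consist of the subsets of $[r]$ with more than $r/2$ elements. By
\eqref{eq:az}, each has measure at least $1-e^{-5/4}>1/\sqrt2$. So $M_{2r}(p)>1$, and
$2r\le5/\delta^2+4$.

Finally let $d\in\{2,3\}$. We may assume $r_1=1$ and $r_2\le2$. If $\cA_1$ or $\cB_1$ is
empty, the value is at most $1$. Otherwise both equal $\{\{1\}\}$. On at most two
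elements, $\mu$ and $\bar\mu$ have total variation distance $\delta$, so \eqref{eq:comp}
gives $\mu(\cA_2)+\mu(\cB_2)\le1+\delta=2q$. The value is then at most $2q^2$, which is
attained with $r_2=1$. Hence $M_d(p)>1$ if and only if $q>1/\sqrt2$. \qed

\section{Missing proofs in Section~\ref{sec:graph}}\label{ap:graph}

\subsection{Proof of Theorem~\ref{th:graph}(i)}

Define $g$ by the recursion \eqref{eq:h} for $h$, except that $g(x,s)=g(x)$ once
$|g(x)|>1/2$. Then $g$ is odd, $|g|\le1/2+3\delta/2\le1$, and $g(x)$ is the average of
$g(x,+1)$ and $g(x,-1)$. So the numbers $2^{-|x|}(1+g(x))$ are the prefix probabilities of
a random string in $\{\pm1\}^d$. Consider the rule that draws such a string for each
helper when it is first charged, and answers correctly exactly at the entries $+1$. By the
calculation \eqref{eq:odd} and Lemma~\ref{lm:cancel}, its answers are independent uniform
signs. This rule need not be legal.

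Let $E=\{x\in\{\pm1\}^d:|g(x)|>1/2\}$. Since $E=-E$ and $g$ is odd, the random string lies
in $E$ with probability $2^{-d}|E|$. Along a uniform string, $g$ is a martingale with
increments in $[-3\delta/2,3\delta/2]$. By \eqref{eq:az},
\[
2^{-d}|E|\le\theta:=2\exp\big(-1/(18d\delta^2)\big).
\]
The actual adversary follows the string of $z$ as long as the prefix already used has
$|g|\le1/2$, and answers the remaining queries of $z$ correctly. This is legal by the
calculation \eqref{eq:legal}. It agrees with the first rule unless one of the at most $n$
strings drawn lies in $E$. So under either hypothesis the transcript is within total
variation distance $n\theta$ of the same law. The two error probabilities therefore sum to
at least $1-2n\theta$. \qed

\subsection{Proof of Theorem~\ref{th:graph}(ii)}

\paragraph{Small $\kappa$.}
Since $\kappa\ge1$, the hypothesis gives $\delta\le1/3$. Call a set of vertices
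\emph{strong} if it is a singleton or induces a $(\kappa+1)$-edge-connected subgraph. The
union of two intersecting strong sets is strong, so the maximal strong sets partition the
vertices. By the definition of $\kappa$, the targets lie in different parts. Contract each
part to a node, obtaining a loopless multigraph $H$.

Any $j\ge2$ nodes of $H$ induce a multigraph with a cut of at most $\kappa$ edges, since
otherwise the union of their parts would be strong. By induction, any $j\ge1$ nodes span
at most $\kappa(j-1)$ edges. In particular, at most $\kappa$ edges join the two target
nodes. We call these edges \emph{direct}. A nonempty set $S$ of other nodes spans,
together with the target nodes, at most $\kappa(|S|+1)\le2\kappa|S|$ edges. So some node
of $S$ meets at most $4\kappa$ of them. Start with $S$ equal to all non-target nodes,
charge these edges to such a node, remove it from $S$, and repeat. This charges all
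non-direct edges acyclically, at most $4\kappa$ to each non-target node.

Choose a representative in each part, with $u$ and $v$ representing their own parts, and
give each node the label of its representative. Reveal to the test the label of every
vertex relative to its representative. These relative labels are independent of the node
labels. The adversary answers queries inside a part correctly, so they add nothing. Up to
a known sign, every other query is a query between two nodes of $H$.

The adversary answers the direct edges with independent errors of probability $p$, and we
give these answers to the test at the start. For one edge, the laws under the two
hypotheses have Hellinger affinity $2\sqrt{pq}=\sqrt{1-\delta^2}$. For all direct edges
together, the total variation distance is therefore at most
$\sqrt{1-(1-\delta^2)^\kappa}\le\delta\sqrt\kappa$. Given these answers, the test is a
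$4\kappa$-sparse test on the nodes of $H$, with repeated partners as allowed in
Lemma~\ref{lm:cancel}. The adversary of part (i) now forces an error of at least
\[
\frac12-\frac{\delta\sqrt\kappa}2-2n\exp\Big(-\frac1{72\kappa\delta^2}\Big)
\ge\frac12-\frac1{24\sqrt{\ln n}}-\frac2n.
\]

\paragraph{Large $\kappa$.}
Query all edges of a subgraph $F$ that contains $u,v$ and has edge connectivity $\kappa$.
By \cite{KS}, for every integer $j\ge1$, a graph with at most $n$ vertices and edge
connectivity $\kappa\ge1$ has at most $n^{2j}$ cuts with at most $j\kappa$ edges. By
\eqref{eq:az}, a cut with $\ell$ edges lacks a strict majority of uncorrupted edges with
probability at most $e^{-\delta^2\ell/2}$. Group the cuts of $F$ according to the integer
$j$ with $j\kappa\le\ell<(j+1)\kappa$. The probability that some cut lacks such a majority
is at most
\[
\sum_{j\ge1}n^{2j+2}\,n^{-6j}\le2/n^2.
\]
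Otherwise, changing the true labels on one side of any cut of $F$ strictly lowers the
number of answers that they explain. A labeling of $F$ that explains the most answers then
equals $\pm\sigma$ on $F$, and it determines $\sigma_u\sigma_v$. \qed

\end{document}
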